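# Agree then Bet: Sharp Training-Conditional Guarantees for Learned Agent Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime monitor for an autonomous agent is often learned and calibrated on one sample of trajectories. Chen et al. (2026) proved training-conditional bounds on false intervention and missed detection in this setting, under finite exchangeability. Their theorem requires refits on exchanged samples to agree with probability close to one, and its confidence radius grows with the sample size. We remove both restrictions without changing their algorithm. Agreement with any probability $\rho>0$ suffices, at a cost logarithmic in $1/\rho$, and the radius can be made independent of the sample size. We also prove matching lower bounds. Our calibration error is the exact worst case under our assumptions, at finite sample sizes. The remaining radius is needed by every valid certificate, with the same leading constant at high confidence, even under perfect stability and with arbitrarily many trajectories.

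## 1 Introduction

Long-running language model agents are supervised by monitors that read a partial trajectory and decide whether to stop it. Before deployment, an operator needs to know how often the monitor will stop a good run or miss a bad one. The monitor is trained once and used many times, so both probabilities should be controlled conditionally on the training data.

There are two established routes to such control. One reserves data for calibration (Vovk, 2012; Huang et al., 2026). The other reuses the training data and relies on algorithmic stability (Liang and Barber, 2025). Chen et al. (2026) take the second route for LeBet, which learns a Boolean monitor and intervenes through a betting statistic. Their theorem allows dependent trajectories, but it loses accuracy in two natural situations. When several rule sets fit equally well, refits disagree too often. When the sample is large, a union bound over trajectories pushes the calibrated levels toward their trivial values. This raises a question: *how much stability, and how wide a confidence radius, does same-sample calibration need?*

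We answer it with an upper bound and two lower bounds. Below, $n$ and $m$ count the observed and unobserved trajectories of a class, $T_0$ is the first monitoring time, and $1-\beta$ is the confidence level.

1. **Guarantees under rare agreement (Theorem 4).** We replace stability by one-sided agreement with probability $\rho$. The sampling error has order $\sqrt{\log(e/(\rho\beta))/\min\{n,m\}}$, so $\rho$ may be as small as $e^{-o(\min\{n,m\})}$. The theorem of Chen et al. follows from the case $\rho=1$.

2. **A radius free of the sample size (Theorem 4).** For any additive tolerance $\varepsilon$, the radius $\sqrt{\log(4n/\beta)/(2T_0)}$ is replaced by $\sqrt{\log(1/(\beta\varepsilon))/(2T_0)}$.

3. **The exact calibration error (Theorem 6).** The calibration bound cannot be lowered for any $n\ge2$, $m$, rank, confidence level, agreement probability or exception budget.

4. **A sharp threshold for certification (Theorem 7 and Corollary 8).** At high confidence, no function of the training data certifies a gap smaller than $\sqrt{\log(1/\beta)/(2T_0)}$, whatever the sample size. Our bound certifies any fixed larger multiple of this gap.

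## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. The $k$th smallest of $n$ training values is $v_{(k)}$. Put $\psi_z(p)=\log(1-p+pe^z)$. This function is concave in $p$. It is increasing in $p$ when $z>0$ and decreasing when $z<0$. Jensen's inequality and Hoeffding's lemma give
$$zp\le\psi_z(p)\le zp+z^2/8. \tag{1}$$

Under the law $\mathbb Q$, we place $n$ training indices and $m$ unobserved indices in uniformly random order. For $0\le a<n$, let $J^a$ count the unobserved indices before the $(a+1)$st training index. For $a\ge n$, put $J^a=m$. Define
$$n_e=\frac{nm}{n+m},\qquad \Gamma=\max_{a\ge0}\Big\{\frac{J^a}{m}-\frac{a+1}{n+1}\Big\}.$$
Gazin, Blanchard and Roquain (2024, Theorem 2.4) prove that, for $s>0$,
$$\mathbb Q(\Gamma>s)\le\Big(1+\frac{2\sqrt{2\pi}\,s\,n_e}{\sqrt{n+m}}\Big)e^{-2n_es^2}. \tag{2}$$

## 3 Problem Statement: Certifying a Learned Monitor

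We use the model of Chen et al. A trajectory $\omega$ has histories $Z_0,Z_1,\dots$ and a label $Y\in\{0,1\}$, where $Y=1$ means that intervention was needed. A rule set is an OR of ANDs of predicates from a fixed finite pool, and $\mathcal C$ is the class of permitted rule sets. Each rule set defines a monitor $X_t\in\{0,1\}$, a function of $Z_t$, with running average $\widehat\mu_t=t^{-1}\sum_{k=1}^tX_k$.

Fix $\alpha\in(0,1)$ and a window $\mathcal W=\{T_0,\dots,T_1\}$ with $1<T_0<T_1$. From the training data $D_{\rm in}$, a measurable selector returns a rule set, a reference level $\widehat p\in[0,1]$ and a stake $\widehat\lambda>0$. The system intervenes when the wealth $\exp\{t(\widehat\lambda\widehat\mu_t-\psi_{\widehat\lambda}(\widehat p))\}$ reaches $1/\alpha$ within the window. That is,
$$\widehat\tau=\inf\{t\in\mathcal W:\widehat\mu_t\ge h_t\},\qquad h_t=\frac{\psi_{\widehat\lambda}(\widehat p)+t^{-1}\log(1/\alpha)}{\widehat\lambda}.$$

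LeBet computes an order statistic of $\max_{t\in\mathcal W}\widehat\mu_t$ in class 0 and one of $\min_{t\in\mathcal W}\widehat\mu_t$ in class 1. If the second is larger, $\widehat p$ is their midpoint and
$$\widehat\lambda^2=\frac{2\log(1/\alpha)}{T_1(1/4-[\widehat p-1/2]_+^2)}.$$
Otherwise $\widehat p=\widehat\lambda=1$. Theorem 4 holds for any measurable choice of these parameters.

Fix a class $y$, and let $\mathbb P$ be the law given that the next trajectory $\omega_\star$ has label $y$. The observed class-$y$ trajectories are indexed by $\mathcal I_{\rm in}$, of size $n$. The unobserved ones are indexed by $\mathcal I_{\rm out}$, of size $m$, with $\star\in\mathcal I_{\rm out}$. Put $\mathcal I=\mathcal I_{\rm in}\cup\mathcal I_{\rm out}$. The sample $D_{\rm in}$ contains the observed trajectories of both classes, and $D$ contains all trajectories.

**Assumption 1 (Finite exchangeability).** The law of $D$ is invariant under permutations of $\mathcal I$.

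Chen et al. count $\omega_\star$ separately from their $m$ extension trajectories. Any one of those has the same joint law with $D_{\rm in}$ as $\omega_\star$ does, and so can take its role. Their assumption therefore gives ours with the same $m$.

For $i\in\mathcal I$, let $D^{-i}$ be $D_{\rm in}$ with trajectory $i$ removed if it is present. Let $X_{t,i}$ be the monitor fitted on $D^{-i}$ and run on trajectory $i$, with running average $\widehat\mu_{t,i}$. The *score* of trajectory $i$ is
$$S_i=\max_{t\in\mathcal W}(-1)^y\mu_{t,i},\qquad \mu_{t,i}=\frac1t\sum_{k=1}^t\mathbb E[X_{k,i}\mid D^{-i},Z_{k-1,i}].$$
Scores lie in $[-y,1-y]$. They depend on the unknown law and are not observed. We choose versions with the following property, which Assumption 1 permits.

**(P)** The training scores are functions of $D_{\rm in}$. The unobserved scores are one common function of $(D_{\rm in},\omega_i)$.

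## 4 Motivation: From Stability to Agreement

Draw a uniform permutation $g$ of $\mathcal I$ and put $(gD)_i=\omega_{g(i)}$. If the other class is also exchangeable, it may be permuted at the same time. After this *exchange*, trajectory $i$ has score
$$V_i=S_{g^{-1}(i)}(gD). \tag{3}$$
Since $gD$ is independent of $g$, the vector $V$ is exchangeable.

The stability assumption of Chen et al. implies that, with probability at least $1-\kappa$, all but $b$ indices satisfy $|S_i-V_i|\le B$. In their notation, $B=B_m$, $b=\lfloor(n+m)\theta_y\rfloor$ and $\kappa=\kappa_m/\Pr(Y_\star=y)$. They calibrate at rank $n-a$, where $a=\lfloor n\epsilon_y\rfloor$. With confidence $1-\beta$, they bound each conditional intervention error by a betting term plus $\delta^\circ(\beta/2)$, where
$$\delta^\circ(\beta)\le\epsilon_y+\theta_y\frac{(n+m)^2}{nm}+\frac\kappa\beta+\sqrt{\frac{n+m+2}{2nm}\log\frac e\beta}. \tag{4}$$
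Three difficulties remain.

1. **How to handle competing rule sets.** Let class-0 trajectories be independent, each showing a tag $1$, $2$ or $3$ with probabilities $0.1$, $0.1$ and $0.8$. Rule $j\in\{1,2\}$ fires throughout exactly on tag $j$, and the selector takes the rule that fires less often. For $m\le n$, an exchange reverses this choice with probability of order $\sqrt{m/n}$. About a fifth of the scores then move by one. For $B<1$, the right side of (4) therefore exceeds $\epsilon_y$ by at least a multiple of $n^{-1/4}$, whatever $m$ is. Section 6 gives $n^{-1/2}$.

2. **How to estimate the scores.** Chen et al. bound all $n$ training scores at once, using the radius $\sqrt{\log(4n/\beta)/(2T_0)}$ at time $T_0$. For a fixed window and growing $n$, their calibrated levels eventually take the trivial values. Section 6 lets a few score bounds fail.

3. **How to know what is unavoidable.** Their theorem has no matching lower bound. Section 7 gives one for calibration and one for score estimation.

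## 5 Validity and Detection

An *$\eta$-envelope* is a family of functions $\widehat S_i\ge-y$ of $D_{\rm in}$, indexed by $i\in\mathcal I_{\rm in}$, such that $\mathbb P(S_i>\widehat S_i)\le\eta$ for each $i$. The scores themselves form a $0$-envelope. Define
$$r_t(\eta)=\frac{1+T_0/t}{2}\sqrt{\frac{\log(1/\eta)}{2T_0}},$$
$$e_0(q)=\inf_{z\ge0}\max_{t\in\{T_0,T_1\}}e^{t(\psi_z(q)-zh_t)},\qquad e_{1,t}(q)=\inf_{z\le0}e^{t(\psi_z(q)-zh_t)}.$$

**Proposition 2.** Let $\eta\in(0,1)$, and let $q\in[0,1]$ be a function of $D_{\rm in}$.

1. The observable values $\widehat S_i=\max_{t\in\mathcal W}\{(-1)^y\widehat\mu_{t,i}+r_t(\eta)\}$ form an $\eta$-envelope.
2. If $y=0$, then $\mathbb P(\widehat\tau<\infty,\ S_\star\le q\mid D_{\rm in})\le e_0(q)\le e^{-2T_0[\widehat p-q]_+^2}$.
3. If $y=1$ and $t\in\mathcal W$, then $\mathbb P(\widehat\tau>t,\ S_\star\le-q\mid D_{\rm in})\le e_{1,t}(q)$.

*Proof.* See Appendix B. ∎

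Parts (1) and (3) are due to Chen et al. Their false-intervention term is the expression in $e_0$ at $z=\widehat\lambda$, which is at least $\alpha e^{-T_0\widehat\lambda}$. Optimizing over $z$ is the standard line-crossing argument (Howard et al., 2020). For fixed $\alpha$ and $q<\widehat p<1$, it improves the exponent from order $T_0/\sqrt{T_1}$ to order $T_0$.

## 6 Learned Intervention Guarantees

**Assumption 3 (Agreement).** There are $B\ge0$, an integer $b\ge0$, $\rho\in(0,1]$, $\kappa\ge0$ and an exchangeable random vector $V=(V_i)_{i\in\mathcal I}$, possibly using extra randomness, such that the event
$$\mathcal E=\Big\{\big|\{i\in\mathcal I_{\rm in}:S_i<V_i-B\}\big|+\big|\{i\in\mathcal I_{\rm out}:S_i>V_i+B\}\big|\le b\Big\}$$
satisfies
$$\mathbb E\big[1-\mathbb P(\mathcal E\mid D)/\rho\big]_+\le\kappa .$$

We call $V$ the *reference*. For $\rho=1$ the condition reads $\mathbb P(\mathcal E^c)\le\kappa$, so the assumption of Chen et al. implies it with the reference (3). For $\rho<1$, it suffices that on samples of total probability $1-\kappa$, a fraction $\rho$ of the exchanges agree with the original fit. The other exchanges are unrestricted.

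Given an envelope, define for $0\le a<n$
$$\widehat q_a=\min\{1-y,\ \widehat S_{(n-a)}+2B\},\qquad H_a=\frac1m\sum_{i\in\mathcal I_{\rm out}}\mathbf 1\{S_i>\widehat q_a\},$$
$$\mathrm{Err}_a=\mathbb P(S_\star>\widehat q_a\mid D_{\rm in}).$$
For all $a\ge0$, put
$$W_a=\max_{0\le j\le b}\min\Big\{1,\frac{J^{a+j}+b-j}{m}\Big\},$$
$$\delta_a(\beta)=\min_{0\le s\le1}\Big\{s+\frac{\rho^{-1}\mathbb E^{\mathbb Q}[W_a-s]_++(1-s)\kappa}{\beta}\Big\}, \tag{5}$$
$$\gamma(\beta)=\frac{b}{\min\{n,m\}}+\frac{\kappa+\eta}{\beta}+\frac1{\sqrt{n_e}}+\sqrt{\frac{\log(e/(\rho\beta))}{2n_e}}. \tag{6}$$

**Theorem 4 (Intervention guarantees under agreement).** Suppose Assumptions 1 and 3 hold, and let $\widehat S$ be an $\eta$-envelope. For $\beta\in(0,1)$, $s\ge0$, $0\le a<n$ and every integer $\ell\ge0$:

1. $\mathbb P(H_a>s)\le\rho^{-1}\mathbb Q(W_{a+\ell}>s)+\kappa+n\eta/(\ell+1)$.
2. $\mathbb P\big(\mathrm{Err}_a>\delta_{a+\ell}(\beta)\big)\le\beta+n\eta/(\ell+1)$.
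3. With probability at least $1-\beta$, $\mathrm{Err}_a\le\frac{a+1}{n+1}+\gamma(\beta)$ for all $a$ simultaneously.
4. If $y=0$, then almost surely $\mathbb P(\widehat\tau<\infty\mid D_{\rm in})\le\mathrm{Err}_a+e_0(\widehat q_a)$.
5. If $y=1$, then almost surely $\mathbb P(\widehat\tau>t\mid D_{\rm in})\le\mathrm{Err}_a+e_{1,t}(-\widehat q_a)$ for all $t\in\mathcal W$.

Parts (1)–(3) hold for any real scores with property (P), if the clipping in $\widehat q_a$ and the condition $\widehat S_i\ge-y$ are dropped.

*Proof.* See Appendix C. ∎

Take $\varepsilon\in(0,1)$ and the envelope of Proposition 2 with $\eta=\beta\varepsilon$. By parts (3) and (4), with probability at least $1-\beta$,
$$\mathbb P(\widehat\tau<\infty\mid D_{\rm in})\le\min_{0\le a<n}\Big\{\frac{a+1}{n+1}+e_0(\widehat q_a)\Big\}+\gamma(\beta). \tag{7}$$
The analogous bound holds for missed detection at all times in the window. Score estimation adds only $\varepsilon$ to $\gamma(\beta)$. Its radius is at most $\sqrt{\log(1/(\beta\varepsilon))/(2T_0)}$ for every $n$.

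The theorem of Chen et al. is a special case. Their $\delta^\circ$ is (5) with $\rho=1$ and with the larger variable $\min\{1,(J^{a+b}+b)/m\}$ in place of $W_a$. Taking $\widehat S=S$ and $\ell=0$ in parts (1) and (2) gives their calibration statements, after applying their tail bound for $J^{a+b}$. Taking their envelope, $\eta=\beta/(2n)$, $\ell=0$ and level $\beta/2$ gives their intervention bounds. We do not need their assumption that the selector is permutation-invariant.

**Corollary 5 (Lists of candidates).** Suppose Assumption 1 holds.

1. Let $f_1,\dots,f_L$ be fixed functions of a trajectory. Suppose that, with probability at least $1-\kappa$, some $k$ satisfies $|S_i-f_k(\omega_i)|\le B$ for all but $b$ indices. Then Assumption 3 holds with $\rho=1/L$.
2. Use any selector over $\mathcal C$ with the LeBet betting parameters. Let $A$ count the class-$y$ training trajectories on which the deployed rule errs. With probability at least $1-\beta$, its conditional error is at most $(A+1)/(n+1)+\gamma(\beta)$, evaluated at $\rho^{-1}=|\mathcal C|T_1^4$ and $b=\kappa=\eta=0$. For $y=1$, this holds for all deadlines $t\in\mathcal W$ at once.

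*Proof.* See Appendix C.4. ∎

In the example of Section 4, every leave-one-out fit equals the full fit unless the two counts differ by at most one. Part (1) applies with $L=2$, $B=b=0$ and $\kappa=O(n^{-1/2})$. For $m=n$ and fixed $\beta$, the calibration excess is thus $O(n^{-1/2})$. Part (2) is a finite-class bound of a familiar kind. It shows that Theorem 4 also covers selectors with no stability at all.

## 7 Sharpness of the Guarantees

In this section $y=0$, $n\ge2$ and $m\ge1$. A *model* consists of a data law satisfying Assumption 1, a finite predicate pool and a selector. It is *perfectly stable* if, almost surely, no exchange changes any score. This is the stability assumption of Chen et al. with all parameters equal to zero. The selectors we construct are permutation-invariant, maximize the gap between LeBet's two order statistics, and return $\widehat p=1/2$.

**Theorem 6 (Exact calibration error).** Let $B=0$ and $\widehat S=S$. Fix $a,b,\rho,\kappa,\beta$ and any $\delta<\delta_a(\beta)$.

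1. Some model satisfies Assumption 3 and has $\mathbb P(\mathrm{Err}_a>\delta)>\beta$.
2. Let $b=\kappa=0$ and $\rho=1/L$ for an integer $L$. In some model, the score vector always equals one of $L$ exchangeable vectors and $\mathbb P(\mathrm{Err}_a>\delta)>1-(1-\beta/L)^L$. For $L=1$, this model is perfectly stable.

*Proof.* See Appendix D. ∎

Thus (5) is the smallest valid constant under Assumption 3. Part (2) shows that it is also exact under perfect stability. For lists of exact candidates, it is exact up to replacing the failure probability $\beta$ by $\beta-\beta^2/2$.

We turn to the radius. A *certificate* is any function $\widehat\delta$ of $D_{\rm in}$. It is *valid* for a selector if
$$\mathbb P\big(\mathbb P(\widehat\tau<\infty\mid D_{\rm in})>\widehat\delta\big)\le\beta$$
in every perfectly stable model with that selector. Let $\nu_u$ be the law of a monitor path whose first $T_0$ entries are independent $\mathrm{Ber}(u)$ variables and whose later entries are zero. Let $F(u)$ be the probability under $\nu_u$ that LeBet with $\widehat p=1/2$ intervenes.

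A *$u$-model* is a perfectly stable model with $\widehat p=1/2$ in which the leave-one-out paths are independent with law $\nu_u$, and the next path has law $\nu_u$ given $D_{\rm in}$. Its conditional false-intervention probability is $F(u)$.

**Theorem 7 (The radius is necessary).** Let $0<u<q<1$ and $\beta<\beta'<1$, and put $G=\{x:(1-\beta')\nu_q(x)\ge\beta'\nu_u(x)\}$. There is a $u$-model $\mathbb P'$ in which every valid certificate satisfies
$$\mathbb P'\big(\widehat\delta\ge\nu_u(G)F(q)\big)\ge1-\beta/\beta'.$$

This bound does not depend on $n$ or $m$. Together with (7), it locates the smallest gap that can be certified.

**Corollary 8 (Sharp threshold).** Fix $\alpha$ and $c>0$. Let $T_0\to\infty$ with $T_1=O(T_0)$, and let $\Lambda=\log(1/\beta)\to\infty$ with $\Lambda=o(T_0)$. Put
$$u=\frac12-c\sqrt{\frac{\Lambda}{2T_0}},$$
so that $F(u)\to0$.

1. If $c>1$ and $\min\{n,m\}/\Lambda\to\infty$, then the certificate (7) with $\varepsilon=1/\Lambda$ tends to zero in probability in every sequence of $u$-models.
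2. If $c<1$, then for any sample sizes there is a sequence of $u$-models in which every valid certificate is at least $1-o(1)$ with probability tending to one.

*Proof of Theorem 7 and Corollary 8.* See Appendix E. ∎

The radius of Chen et al. does not reach this threshold. For each fixed $c$, it exceeds the whole gap $1/2-u$ once $n\ge\beta^{1-c^2}$.

## 8 Related Work

The closest work is Chen et al. (2026). We take from it the model, the identity $\mathrm{Err}_a=\mathbb E[H_a\mid D_{\rm in}]$, the comparison with ranks, and the use of the variational formula of Rockafellar and Uryasev (2002). Their comparison builds on Liang and Barber (2025), who treat jackknife+ and full conformal prediction. Bian and Barber (2023) show that these methods need some assumption for training-conditional coverage.

Other stability-based coverage results include Amann, Leeb and Steinberger (2023), Pournaderi and Xiang (2024), and Cheng, Liang and Barber (2026). For uniformly stable algorithms, the optimal generalization tail was found by Nguyen-Cung and Nguyen (2026) and Dewasurendra (2026). These results concern independent data and observed scores or losses, and they require a small perturbation of the sample to have a small effect.

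Agreement with small probability is related to global stability (Bun, Livni and Moran, 2020). Paying the logarithm of that probability is the change of measure behind exchangeable PAC-Bayes priors (Catoni, 2007), max-information (Dwork et al., 2015) and lossy compression bounds (Sefidgaran et al., 2022). Allowing $\ell$ score bounds to fail is the generalized Bonferroni device of Lehmann and Romano (2005). Our lower bounds use two known tools: additive secret sharing (Ito, Saito and Nishizeki, 1987), and values that hide their ranks, as in the game of googol (Gnedin, 1994). Our contribution is the resulting guarantee for unobserved scores under finite exchangeability, together with the proofs of its sharpness.

## 9 Discussion

Same-sample calibration needs only occasional agreement between refits, and its radius need not grow with the sample. Stability of conditional means does not, however, let many trajectories average away the noise within each one.

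Three limits should be noted. Except in Corollary 5(2), the parameters $B,b,\rho,\kappa$ are assumed rather than estimated. Exactness for positive $b$ or $\kappa$ refers to Assumption 3, and we do not claim it for the narrower assumption of Chen et al. Finally, the lower bounds use large predicate pools, so they leave room for better bounds when $\mathcal C$ is small.

**AI Disclosure.** This paper was written by an AI system. Its proofs have not been machine-checked.

## Appendix A. Auxiliary Lemmas

### A.1 Change of Measure

**Lemma 9.** Suppose Assumption 3 holds. Let $U\le1$ be a function of $D$, and let $U'$ be a random variable with $U\le U'$ on $\mathcal E$. For $s\ge0$,
$$\mathbb P(U>s)\le\rho^{-1}\mathbb P(U'>s)+\kappa,\qquad \mathbb E[U-s]_+\le\rho^{-1}\mathbb E[U'-s]_++[1-s]_+\kappa.$$

*Proof.* Put $\Pi=\mathbb P(\mathcal E\mid D)$, so that $1\le\Pi/\rho+[1-\Pi/\rho]_+$. For nonnegative nondecreasing $f$,
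$$\mathbb Ef(U)\le\rho^{-1}\mathbb E[f(U)\mathbf 1_{\mathcal E}]+f(1)\kappa\le\rho^{-1}\mathbb Ef(U')+f(1)\kappa.$$
Take $f(x)=\mathbf 1\{x>s\}$ and then $f(x)=[x-s]_+$. ∎

### A.2 Values That Hide Their Ranks

**Lemma 10.** For $0\le k\le N$ and $\zeta>0$, there is a finitely supported random sequence of positive integers $x_1<\dots<x_N$ whose $k$-term subsequences have laws pairwise within $\zeta$ in total variation.

*Proof.* We use induction on $k$. The case $k=0$ is trivial. Take a sequence $x$ that works for $k-1$ and $\zeta/2$, and let $x^*$ be a deterministic upper bound for $x_N$. Fix a large integer $R$. Given $x$, draw independent variables $\xi_j$ uniform on $[R^{x_j}]$ and $\xi_0$ uniform on $[R^{x^*+1}]$. Put $x'_j=\xi_0+\dots+\xi_j$.

For $j_1<\dots<j_k$, the vector
$$(x'_{j_1},\ x'_{j_2}-x'_{j_1},\ \dots,\ x'_{j_k}-x'_{j_{k-1}})$$
is $(\xi_0,\xi_{j_2},\dots,\xi_{j_k})$ shifted by sums of the remaining $\xi_j$. Each shift is at most $N/R$ times the range of the variable it shifts. The two vectors therefore have laws within $kN/R$. The second is obtained from $(x_{j_2},\dots,x_{j_k})$ by a kernel that does not depend on the indices. Hence any two $k$-term subsequences of $x'$ have laws within $\zeta/2+2kN/R$, which is at most $\zeta$ for large $R$. ∎

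### A.3 Realizing Prescribed Monitor Paths

Put $N=n+m$, with $n\ge2$. A *message array* is a random family $w^{K,i}$, indexed by the $n$-subsets $K\subseteq[N]$ and by $i\in[N]$. Each message has a header $w_0^{K,i}$ from a fixed finite set, followed by bits $w_1^{K,i},\dots,w_{T_1}^{K,i}$. We regard all symbols as elements of one finite cyclic group.

Independently of the array, draw independent uniform pads $\xi_t^{K,i,j}$ for $j\in K\setminus\{i\}$. The class-0 trajectory with *name* $i$ shows:

- at step $0$, its class and its name;
- at each step $t=0,\dots,T_1$, the ciphertexts $w_t^{K,i}+\sum_{j\in K\setminus\{i\}}\xi_t^{K,i,j}$ for all $K$;
- at step $T_1$, all pads whose last superscript is $i$.

Assign the names to $\mathcal I$ by an independent uniform bijection, so that Assumption 1 holds. Class 1 consists of identical deterministic trajectories that show their class at step 0. We index class-0 trajectories by name and write $K_0$ for the set of training names.

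We say that an observation *carries exactly* a part of the array if two things hold. It determines that part. Its conditional law, given the visible names and the array, depends on the array only through that part.

**Lemma 11.** In this construction, for $t<T_1$:

1. $D_{\rm in}$ carries exactly $(w^{K_0,j})_{j\in K_0}$.
2. For $i\in K_0$, $(D^{-i},Z_{t,i})$ carries exactly $w^{K_0,i}_{\le t}$.
3. For $i\notin K_0$, $(D_{\rm in},Z_{t,i})$ carries exactly the messages in (1) and the prefixes $w^{K,i}_{\le t}$ with $K\subseteq K_0\cup\{i\}$.
4. There are a finite pool and a permutation-invariant selector, not depending on the law of the array, for which $\widehat p=1/2$ and $X_{k,i}=w_k^{K_0,i}$ for all $i$ and all $k\in[T_1]$.

*Proof.* Let $A$ be the set of names whose trajectories are fully visible. All pads of message $(K,i)$ are visible exactly when $K\subseteq A\cup\{i\}$. In that case, the visible ciphertexts of the message can be decoded. Every other visible ciphertext contains a hidden pad that is used nowhere else. These ciphertexts are therefore independent and uniform, given the array and all other visible symbols. Taking $A=K_0$ gives (1) and (3), and taking $A=K_0\setminus\{i\}$ gives (2).

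For (4), consider a sample with class-0 name set $A$, where $|A|\in\{n-1,n\}$. The selector returns a single predicate that outputs 1 on class 1 and 0 on names in $A$. On a name $i\notin A$, it uses the pads found in the sample to decode $w^{K,i}_k$. Here $K=A$ if $|A|=n$, and $K=A\cup\{i\}$ otherwise. There are finitely many such predicates, and we take them as the pool. The in-sample averages are 0 in class 0 and 1 in class 1. Hence the gap between the order statistics is maximal and $\widehat p=1/2$. ∎

## Appendix B. Proof of Proposition 2

Fix a trajectory $i$ and put $p_k=\mathbb E[X_{k,i}\mid D^{-i},Z_{k-1,i}]$. For fixed real $z$, the process
$$\mathcal M_t=\exp\Big\{\sum_{k\le t}\big(zX_{k,i}-\psi_z(p_k)\big)\Big\}$$
is a positive martingale with $\mathcal M_0=1$. Concavity gives
$$\log\mathcal M_t\ge t\{z\widehat\mu_{t,i}-\psi_z(\mu_{t,i})\}. \tag{8}$$
By Ville's inequality, given $D^{-i}$, the martingale reaches a $D^{-i}$-measurable level $x>0$ with probability at most $1/x$.

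For (1), put $r=r_{T_0}(\eta)$ and $z=-4r(-1)^y$. If $S_i>\widehat S_i$, then $(-1)^y(\mu_{t,i}-\widehat\mu_{t,i})>r_t(\eta)$ for some $t\in\mathcal W$. By (1) and (8),
$$\log\mathcal M_t>4rt\,r_t(\eta)-2tr^2=2T_0r^2=\log(1/\eta).$$

For (2), take $i=\star$ and $z>0$. If $\widehat\tau=t$ and $S_\star\le q$, then (8) gives $\log\mathcal M_t\ge t(zh_t-\psi_z(q))$. The right side is affine in $t$, so it is at least its minimum over $\{T_0,T_1\}$. Apply Ville's inequality and take the infimum over rational $z$, which equals $e_0(q)$ by continuity. For the second inequality, (1) gives $h_t\ge\widehat p$, and we take $z=4[\widehat p-q]_+$.

For (3), take $z<0$. On the stated event, $\widehat\mu_{t,\star}<h_t$ and $\mu_{t,\star}\ge q$. Hence $\log\mathcal M_t\ge t(zh_t-\psi_z(q))$, and we conclude in the same way. ∎

## Appendix C. Proof of Theorem 4

The argument has three steps.

1. On the agreement event, compare the unobserved errors with the ranks of the reference.
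2. Remove that event with Lemma 9, and condition on the training data.
3. Add the betting bounds.

Let $M=|\{i\in\mathcal I_{\rm in}:S_i>\widehat S_i\}|$. It is a function of $D_{\rm in}$, and
$$\mathbb EM\le n\eta,\qquad \mathbb P(M>\ell)\le n\eta/(\ell+1). \tag{9}$$
The pairs $(D_{\rm in},\omega_i)$, $i\in\mathcal I_{\rm out}$, have a common law. Property (P) therefore gives
$$\mathrm{Err}_a=\mathbb E[H_a\mid D_{\rm in}]. \tag{10}$$
We also use Markov's inequality, for any integrable $\Delta$, in the form
$$\mathbb P\big(\Delta>s+\beta^{-1}\mathbb E[\Delta-s]_+\big)\le\beta. \tag{11}$$

### C.1 Rank Domination

Order $\mathcal I$ by decreasing $V_i$, breaking ties uniformly at random. Since $V$ is exchangeable, this order has law $\mathbb Q$. Compute $J^a$, $W_a$ and $\Gamma$ from it. We claim that
$$H_a\le W_{a+M}\quad\text{for all }a\text{, on }\mathcal E. \tag{12}$$

Put $c=\widehat S_{(n-a)}$. Since scores are at most $1-y$, the conditions $S_i>\widehat q_a$ and $S_i>c+2B$ are equivalent. At most $a+M$ training scores exceed $c$.

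Call the indices counted in $\mathcal E$ exceptional, and let $j$ of them be training indices. The set $\{i:V_i>c+B\}$ is an initial segment of the order. Each nonexceptional training index in it has $S_i>c$. The segment thus contains at most $a+M+j$ training indices, and hence at most $J^{a+M+j}$ unobserved ones.

An unobserved index with $S_i>c+2B$ either lies in this segment or is exceptional. At most $b-j$ unobserved indices are exceptional. Hence $mH_a\le J^{a+M+j}+b-j$, which proves (12).

### C.2 Training-Conditional Coverage

Put $U=H_a\mathbf 1\{M\le\ell\}$. Since $W_a$ is nondecreasing in $a$, (12) gives $U\le W_{a+\ell}$ on $\mathcal E$. Part (1) follows from Lemma 9 and (9).

By (10), $\Delta:=\mathbb E[U\mid D_{\rm in}]=\mathrm{Err}_a\mathbf 1\{M\le\ell\}$. For $s\in[0,1]$, Jensen's inequality and Lemma 9 give
$$\mathbb E[\Delta-s]_+\le\rho^{-1}\mathbb E^{\mathbb Q}[W_{a+\ell}-s]_++(1-s)\kappa.$$
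Apply (11) at the value of $s$ attaining $\delta_{a+\ell}(\beta)$, and add (9). This proves part (2).

For part (3), the definition of $\Gamma$ gives, for all $a\ge0$,
$$W_a\le\frac{a+1}{n+1}+\frac b{\min\{n,m\}}+\Gamma.$$
Put $\gamma_0=b/\min\{n,m\}+n_e^{-1/2}$, and now let
$$U=\max_a\Big\{H_a-\frac{a+M+1}{n+1}\Big\}-\gamma_0,\qquad U'=\Gamma-n_e^{-1/2}.$$
Then $U\le1$, and (12) gives $U\le U'$ on $\mathcal E$. Since $4n_e\le n+m$, (2) shows that for $v\ge0$ and $x=v\sqrt{n_e}$,
$$\mathbb P(U'>v)\le\big(1+\sqrt{2\pi}(1+x)\big)e^{-2-4x}e^{-2x^2}\le e^{-2n_ev^2}.$$

Let $\Delta=\max_a\{\mathrm{Err}_a-(a+1)/(n+1)\}-\gamma_0$. By (10), $\Delta\le\mathbb E[U\mid D_{\rm in}]+M/(n+1)$. Jensen's inequality, Lemma 9 and (9) give, for $s\ge0$,
$$\mathbb E[\Delta-s]_+\le\rho^{-1}\int_s^\infty e^{-2n_ev^2}dv+\kappa+\eta.$$
Choose $s$ with $e^{-2n_es^2}=\rho\beta$. If $\xi$ is standard exponential, then
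$$s+\frac1{\rho\beta}\int_s^\infty e^{-2n_ev^2}dv=\mathbb E\sqrt{s^2+\frac{\xi}{2n_e}}\le\sqrt{\frac{\log(e/(\rho\beta))}{2n_e}}.$$
Part (3) now follows from (11). So far we have used only property (P) of the scores, apart from the remark on clipping.

### C.3 Intervention Guarantees

Split each error event according to whether $S_\star>\widehat q_a$. That case has conditional probability $\mathrm{Err}_a$. In the other case, apply Proposition 2 with $q=(-1)^y\widehat q_a\in[0,1]$. This proves parts (4) and (5). ∎

### C.4 Proof of Corollary 5

For (1), draw $k$ uniformly from $[L]$ and put $V_i=f_k(\omega_i)$. This vector is exchangeable. On the stated event, $\mathbb P(\mathcal E\mid D)\ge1/L$.

For (2), there are at most $T_1^2$ fractions in $[0,1]$ with denominator at most $T_1$. So $\widehat p$ takes at most $T_1^4$ values, and it determines $\widehat\lambda$. There are thus at most $|\mathcal C|T_1^4$ possible deployed rules. Use the scores
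$$S_i'=(-1)^{y+1}\min\{\widehat\tau(\omega_i),T_1+1\},$$
computed with the deployed rule. They have property (P), and they satisfy the hypothesis of (1) with $B=b=\kappa=0$. Each error event has the form $\{S'_\star>c\}$. If $A<n$ training scores exceed $c$, then $S'_{(n-A)}\le c$. Apply Theorem 4(3) with $\widehat S=S'$ and $a=A$. The case $A=n$ is trivial. ∎

## Appendix D. Proof of Theorem 6

We use arrays in which each header contains a number in $[0,1]$, called its *value*. Given all headers, the bits are independent, and each has mean equal to the value in its own message. By Lemma 11, $S_i$ is the value of $w^{K_0,i}$. Moreover, $\mathrm{Err}_a$ is the conditional mean of $H_a$ given the training names and headers. It remains to choose the headers.

By continuity, fix $\beta'\in(\beta,1)$ with $\delta_a(\beta')>\delta$. Put $\kappa'=\min\{\kappa,\beta'\}$. Choose $s\in[0,1]$ and a weight $\phi=\phi(W_a)\in[0,1]$ that equals 1 when $W_a>s$, equals 0 when $W_a<s$, and has $\mathbb E^{\mathbb Q}\phi=\rho(\beta'-\kappa')$. Then
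$$\delta':=\frac{\kappa'+\rho^{-1}\mathbb E^{\mathbb Q}[\phi W_a]}{\beta'}=s+\frac{\rho^{-1}\mathbb E^{\mathbb Q}[W_a-s]_++(1-s)\kappa'}{\beta'}>\delta. \tag{13}$$
Indeed, if $\kappa'=\kappa$, then $\delta'\ge\delta_a(\beta')$ by (5). Otherwise $\delta'=1$.

### D.1 General Parameters

Fix a large integer $R$. Let $\sigma$ be a uniform permutation of $[N]$, and let $\xi$ be independent and uniform on $\{N+1,\dots,N+R\}$. The vector
$$V_i'=\frac{\xi-\sigma(i)}{N+R},\qquad i\in[N],$$
has an exchangeable law $\mathcal L$ on $(0,1)^N$. Independently for each $K$, compute $W_a$ from $\sigma$ with $K$ as the training set, and choose the values by one of three branches.

- **Branch 1, with probability $\kappa'$.** Put $c=(\xi-1)/(N+R)$. A uniform $a$-subset of $K$ receives value 1, and the rest of $K$ receives $c$. All names outside $K$ receive 1.

- **Branch 2, with probability $\beta'-\kappa'$.** Draw $V'$ from $\mathcal L$ reweighted by $\phi$. Let $j$ be the smallest maximizer in the definition of $W_a$. Let $k$ be the position under $\sigma$ of the $(a+j+1)$st member of $K$, or $N+1$ if there is none. Put $c=(\xi-k)/(N+R)$. The first $a$ members of $K$ receive 1, and the others receive $c$. Names outside $K$ receive $V'_i$, except that $b-j$ of those below $c$, or all of them if there are fewer, receive 1.

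- **Branch 3, with probability $1-\beta'$.** Members of $K$ receive 1, and the other names receive 0.

Define the reference from the draw for $K=K_0$. In branch 2, set $V=V'$ with independent probability $\rho$. This happens with total probability $\mathbb E^{\mathbb Q}\phi$. In all other cases, draw $V$ independently from $\mathcal L$ reweighted by $1-\phi$. Given the names, $V$ then has law $\mathcal L$, so it is exchangeable.

In branch 2, the scores have at most $j$ training exceptions and $b-j$ unobserved exceptions relative to $V'$. In branch 3 there are no exceptions. The conditional probability of $\mathcal E$, given $D$ and the branch, is therefore at least $\rho$ outside branch 1. The function $x\mapsto[1-x/\rho]_+$ is convex, so Jensen's inequality gives Assumption 3.

In branches 1 and 2 we have $S_{(n-a)}=c$, and $H_a$ equals $1$ and $W_a$ respectively. In branch 3, $S_{(n-a)}=1$. The training headers reveal only this order statistic and the set of names with value 1. In the first two branches, that set is a uniform $a$-subset, independent of the branch, $c$ and $H_a$.

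For each integer $v\in\{N,\dots,R-1\}$, the event $(N+R)c=v$ has probability $1/R$, given $\sigma$ and either of these branches. Such a value of $c$ thus carries no further information about $H_a$. Consequently, $\mathrm{Err}_a=\delta'$ on an event of probability $\beta'(1-N/R)$. For large $R$ this exceeds $\beta$, and (13) proves part (1).

### D.2 Lists and Perfect Stability

Now $\mathbb E^{\mathbb Q}\phi=\beta'/L$ and $\delta'=\mathbb E^{\mathbb Q}[\phi W_a]/\mathbb E^{\mathbb Q}\phi$. Take the sequence of Lemma 10 with $k=n$ and a small $\zeta$. Reverse and rescale it to obtain $1\ge v_1>\dots>v_N\ge0$. With an independent uniform permutation $\sigma$, put $V_i=v_{\sigma(i)}$. Given $\sigma$ and independently of $v$, mark each $K$ with probability $\phi(W_a)$, where $W_a$ is computed from the positions $\sigma(K)$.

Take $L$ independent copies of this construction. For each $K$, use the first copy that marks $K$, or copy 1 if none does. The header of $w^{K,i}$ contains that copy's value $V_i$ and a flag recording whether $K$ was marked. The score vector is always one of the $L$ copies of $V$. For $L=1$ the values do not depend on $K$, so the model is perfectly stable.

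The flag of $K_0$ is raised with probability $1-(1-\beta'/L)^L$. Condition on this event and on the names. In the copy used, $\sigma$ is reweighted by $\phi$, while $v$ keeps its law and remains independent of $\sigma$. Also, $H_a=W_a$ is a function of the set $\sigma(K_0)$, with mean $\delta'$.

The training headers reveal the subsequence $v_{\sigma(K_0)}$ and the order of the names within $K_0$. That order is uniform and independent of $(v,\sigma(K_0))$. By Lemma 10, the joint law of $\sigma(K_0)$ and $v_{\sigma(K_0)}$ is within $\zeta$ of the product of its marginals. The variable $(H_a-\delta')\operatorname{sign}(\mathrm{Err}_a-\delta')$ is bounded by one and has mean zero under this product. Hence, under our conditioning,
$$\mathbb E|\mathrm{Err}_a-\delta'|\le2\zeta.$$
By Markov's inequality, the unconditional probability satisfies
$$\mathbb P(\mathrm{Err}_a>\delta)\ge\big(1-(1-\beta'/L)^L\big)\Big(1-\frac{2\zeta}{\delta'-\delta}\Big).$$
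Since $\beta'>\beta$, a small enough $\zeta$ proves part (2). ∎

## Appendix E. Proofs of Theorem 7 and Corollary 8

### E.1 Two Perfectly Stable Models

Under $\mathbb P'$, draw independent paths $x^i\sim\nu_u$ and give them headers $\chi_i=\mathbf 1\{x^i\in G\}$. Put $w^{K,i}=(\chi_i,x^i)$ for every $K$. By Lemma 11, the conditional means of trajectory $i$ are those of $x^i$ given $\chi_i$ and its own past, whether or not $i\in K_0$. The model is thus perfectly stable, and it is a $u$-model.

For the second model, define
$$\widetilde\nu=\frac{\{1-\beta'+\beta'\nu_u(G)\}\,\nu_q-\beta'\mathbf 1_G\,\nu_u}{1-\beta'}.$$
This measure has mass one, and it is nonnegative by the definition of $G$. Under $\mathbb P$, draw a hidden bit $\Theta\sim\mathrm{Ber}(\beta')$. If $\Theta=1$, draw the pairs $(\chi_i,x^i)$ as under $\mathbb P'$. If $\Theta=0$, set every $\chi_i=1$ and draw the paths independently from $\widetilde\nu$. Put $w^{K,i}=(\chi_i,x^i)$, with one exception: if $\chi_i=1$ and $i\notin K$, replace the bits by a fresh draw from $\nu_q$.

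We check perfect stability in two cases.

*Case $\chi_i=1$.* If $i\in K_0$, only the trajectory's own message is visible, by Lemma 11(2). Given $\chi_i=1$, its bits have law proportional to $\beta'\mathbf 1_G\nu_u+(1-\beta')\widetilde\nu$, and this law is $\nu_q$. If $i\notin K_0$, the bits are a fresh draw from $\nu_q$. Either way $S_i=q$.

*Case $\chi_i=0$.* Then $\Theta=1$, and all messages of name $i$ coincide. Their bits have law $\nu_u(\cdot\mid G^c)$, independently of the messages of other names. The conditional means are again the same for every $K_0$.

Given $\Theta$ and the training messages, the next header equals 1 with probability at least $\nu_u(G)$. Hence, almost surely,
$$\mathbb P(\widehat\tau<\infty\mid D_{\rm in})\ge\nu_u(G)F(q).$$
Given $\Theta=1$, the training messages have the same law as under $\mathbb P'$. By Lemma 11(1), so does $D_{\rm in}$. The two models share a selector, so any valid certificate satisfies
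$$\beta\ge\mathbb P\big(\widehat\delta<\nu_u(G)F(q)\big)\ge\beta'\,\mathbb P'\big(\widehat\delta<\nu_u(G)F(q)\big).$$
This proves Theorem 7. ∎

### E.2 The Threshold

Put $d=\sqrt{\Lambda/(2T_0)}$, so that $d\to0$ and $d\sqrt{T_0}\to\infty$. Under $\nu_u$, the largest running average in the window is $\widehat\mu_{T_0}$. Hoeffding's inequality gives, for $x>0$,
$$\nu_u(\widehat\mu_{T_0}\ge u+xd)\le e^{-x^2\Lambda}. \tag{14}$$
Since $h_t\ge1/2$, it follows that $F(u)\le e^{-c^2\Lambda}\to0$.

For part (1), perfect stability gives $B=b=\kappa=0$ and $\rho=1$. With $\eta=\beta/\Lambda$, we have $\gamma(\beta)\to0$ and $r_t(\eta)\le(1+o(1))d$. Put $x=(c-1)/3$, and let $a$ count the training paths with $\widehat\mu_{T_0,i}>u+xd$. By (14) and Markov's inequality, $a/n\to0$ in probability. When $a<n$ and $T_0$ is large,
$$\widehat q_a\le u+xd+(1+o(1))d\le\tfrac12-xd.$$
Proposition 2(2) gives $e_0(\widehat q_a)\le e^{-x^2\Lambda}\to0$. Thus (7) tends to zero in probability.

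For part (2), fix $c'\in(c,1)$. Apply Theorem 7 with $q=u+c'd$ and $\beta'=\beta^{c'}$, so that $\beta/\beta'\to0$. The stake has order $T_0^{-1/2}$, so (1) gives $h_{T_0}=1/2+O(T_0^{-1/2})$. Since $q=1/2+(c'-c)d$, Chebyshev's inequality gives $F(q)\to1$.

Under $\nu_u$, the variable $\log(\nu_u/\nu_q)$ has mean $(2+o(1))T_0(q-u)^2=(c'^2+o(1))\Lambda$ and variance $O(\Lambda)$. The set $G$ is the event that this variable is at most $\log((1-\beta')/\beta')=c'\Lambda+o(1)$. Since $c'>c'^2$, Chebyshev's inequality gives $\nu_u(G)\to1$. Hence $\nu_u(G)F(q)\to1$, and Theorem 7 gives the claim. ∎
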